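\documentclass[10pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\fun}{\operatorname{fun}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Limits of identification by dependence functions\\ based on Chatterjee's rank correlation}
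\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much can be recovered from Limbach's dependence function $\phi$, the distribution function of $|F_Y(Y)-F_Y(Y')|$. Here $F_Y$ is continuous and $(Y,Y')$ is the Markov product of a response $Y$ and a predictor $\XX$. The function $\phi$ is known to characterize independence and perfect dependence. Outside independence we attach to $\phi$ an index $k\in\{0,1,\dots,\infty\}$ which, when finite, counts zeros of an explicit entire function. The Markov products sharing $\phi$ form, on the copula scale, a convex set of dimension at most $k(k+1)/2$. Equality holds if almost every conditional law of $Y$ dominates a positive multiple of its marginal law. In particular, $\phi$ identifies the Markov product of a Farlie--Gumbel--Morgenstern copula. For a nontrivial Gaussian copula, in contrast, the set is infinite-dimensional. We also show that any finite number of dependence structures with the same value $\phi(0)$ acquire the same function $\phi$ after suitable random affine rescalings of their conditional laws. As a consequence, the best approximation of $\sup_f\PP(Y=f(\XX))$ based on $\phi$ has worst-case error exactly $1/8$, which $\phi(0)$ alone already achieves.
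\end{abstract}

\section{Introduction}

A measure of dependence condenses a joint distribution into one number, so very different relationships can receive the same value. Chatterjee's coefficient $\xi$ \cite{chatterjee,azadkia} is no exception, although its extreme values single out independence and perfect dependence.

Much of the recent work on $\xi$ uses the Markov product $(Y,Y')$, where $Y'$ is a conditionally independent copy of $Y$ given $\XX$. Fuchs \cite{fuchs} expresses $\xi$ and related measures through this pair, and Fuchs and Limbach \cite{fuchslimbach} translate several extreme types of dependence into properties of it. Diagonal sections of Markov products are studied in \cite{drnovsek}, and relations between two of their scalar summaries in \cite{ansarirockel}.

We assume throughout that $F_Y$ is continuous and write $V=F_Y(Y)$ and $V'=F_Y(Y')$. Limbach \cite{limbach} refines $\xi$ by the two dependence functions
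\[
\phi(t)=\PP(|V-V'|\le t),\qquad \kappa(t)=1-3\int_0^t(1-\phi(s))\,\mathrm ds,\qquad t\in[0,1].
\]
They satisfy $\kappa(1)=\xi$. Each determines the other, so we work with $\phi$. By \cite[Theorems 2.1--2.3]{limbach}, independence is equivalent to $\phi(t)=\phi^\perp(t):=2t-t^2$, perfect dependence is equivalent to $\phi(0)=1$, and the absence of conditional atoms is equivalent to $\phi(0)=0$. The last two statements rest on the identity
\begin{equation}\label{eq:atoms}
\phi(0)=\E\sum_v\PP(V=v\mid\XX)^2 .
\end{equation}
In this work we ask how far these characterizations extend. Which other dependence structures does $\phi$ identify, and which other features of the conditional laws does it measure?

For the first question, let $\cF(\phi)$ be the set of laws of $(V,V')$ as $(Y,\XX)$ ranges over all random vectors, of any dimension, with dependence function $\phi$. This set is convex, and $\phi$ identifies the Markov product exactly when its affine dimension is zero. Define the entire functions
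\[
L_\phi(z):=\int_{[0,1]}\cosh(zt)\,\mathrm d\phi(t),\qquad
S_\phi(z):=L_\phi(z)-\Bigl(\frac{\sinh(z/2)}{z/2}\Bigr)^2 ,
\]
where the integral includes the atom at $0$. For $\phi\ne\phi^\perp$, the \emph{index} $k(\phi)$ is $\infty$ if $\phi=\phi^\perp$ on some interval $[1-h,1]$ with $h>0$. Otherwise it is the number of zeros of $S_\phi$ in $\{\re z>0\}$, counted with multiplicity, which may also be infinite.

Let $\lambda$ be Lebesgue measure on $[0,1]$. We call $(Y,\XX)$ \emph{positive} if almost surely $\PP^{V\mid\XX}\ge\varepsilon\lambda$ for some $\varepsilon>0$, which may depend on $\XX$. Atoms and other singular components are allowed.

\begin{theorem}\label{thm:main}
Suppose that $Y$ and $\XX$ are not independent. Let $\phi$ be their dependence function and put $k=k(\phi)$.
\begin{itemize}
\item[(i)] We have $\dim\cF(\phi)\le k(k+1)/2$.
\item[(ii)] If $(Y,\XX)$ is positive, then
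\[
\dim\cF(\phi)=\frac{k(k+1)}2,
\]
including the case $k=\infty$.
\end{itemize}
\end{theorem}

For positive vectors the dimension is therefore one of $0,1,3,6,10,\dots,\infty$, and we show that each value occurs. The positive bivariate copulas whose Markov product is identified all have the form $uv+f(u)g(v)$, and Corollary~\ref{cor:ident} says exactly which $g$ qualify. The Farlie--Gumbel--Morgenstern (FGM) family is among them.

Without positivity there is a second source of identification. If $V-\E[V\mid\XX]$ is independent of $\XX$, then $\phi$ determines even the distribution of the random measure $\PP^{V\mid\XX}$ (Theorem~\ref{thm:additive}). This class contains independence, perfect dependence and a continuum of structures in between. We also settle the three examples that motivate \cite{limbach}, namely a Gaussian, a Marshall--Olkin and a Jump copula with a common value of $\xi$. The Markov product of the Jump copula is identified by $\phi$, while $\cF(\phi)$ is infinite-dimensional for the other two.

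For the second question no positivity is needed. Consider averages of bounded features of the conditional law that do not depend on its location and scale, such as its singular mass or its largest atom. We prove that, up to constants, \eqref{eq:atoms} is the only such average that $\phi$ always determines (Corollary~\ref{cor:only}). For instance, an absolutely continuous copula and a singular copula can have the same $\phi$.

Our methods have classical antecedents. Recovering a single function or measure from its autocorrelation is the phase retrieval problem. The reflection of zeros in Lemma~\ref{lem:flip} goes back to Akutowicz \cite{akutowicz} and Hofstetter \cite{hofstetter}; see \cite{rosenblatt} for compactly supported distributions and \cite{carnal} for probability measures. Lemma~\ref{lem:factor} is a factorization argument of the same kind. The number $k(k+1)/2$ comes from the Gram matrix method for sums of squares \cite{choi,chua}. In our problem, however, the unknown is a random measure, only its mean autocorrelation is given, and every competitor must be a random probability measure with mean $\lambda$. We are not aware of earlier results on the dimension of $\cF(\phi)$ beyond the two extreme cases in \cite{limbach}.

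\section{Markov products with a given dependence function}

By a \emph{model} we mean a random probability measure $\mu$ on $[0,1]$ with $\E\mu=\lambda$. Every vector $(Y,\XX)$ yields the model $\mu=\PP^{V\mid\XX}$. Conversely, the probability measures on $[0,1]$ form a Polish space, so every model can be realized in distribution as a measurable function of one uniform variable. Hence every model comes from a bivariate copula. The law of $(V,V')$ is
\[
\psi(\mu):=\E[\mu\otimes\mu]=\lambda\otimes\lambda+\E[\nu\otimes\nu],\qquad \nu:=\mu-\lambda,
\]
and we write $\phi_\mu$ for the dependence function.

To \emph{mix} models means to select one of them at random, with the selection recorded in the predictor. Both $\psi(\mu)$ and $\phi_\mu$ are affine under mixing, so $\cF(\phi)$ is convex. Its dimension is that of the linear space $\cD(\phi)$ spanned by the differences of its elements.

For a compactly supported signed measure or distribution $\sigma$, put $\hat\sigma(z)=\int e^{zv}\,\mathrm d\sigma(v)$ for $z\in\mathbb C$. We use the same notation in two variables, and we identify densities with measures. Since $V-V'$ is symmetric, a model with dependence function $\phi$ satisfies
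\begin{equation}\label{eq:spectral}
L_\phi(z)=\widehat{\psi(\mu)}(z,-z)=\E[\hat\mu(z)\hat\mu(-z)],\qquad
S_\phi(z)=\E[\hat\nu(z)\hat\nu(-z)].
\end{equation}
Conversely, $L_\phi$ determines $\phi$.

We write $\ch\sigma$ for the convex hull of the support of $\sigma$. The Titchmarsh--Lions theorem \cite[Theorem 4.3.3]{hormander} states that
\begin{equation}\label{eq:titch}
\ch(\sigma*\tau)=\ch\sigma+\ch\tau
\end{equation}
for nonzero compactly supported distributions. In particular, multiplying $\hat\sigma$ by a nonzero polynomial does not change $\ch\sigma$.

\subsection{The upper bound}

On the imaginary axis, both functions in \eqref{eq:spectral} are averages of squared moduli. Each of their zeros on that axis must therefore be shared by almost every realization. The following lemma, proved in the appendix, turns this observation into a factorization.

\begin{lem}\label{lem:factor}
Let $\theta\neq0$ be a symmetric finite signed measure with $\ch\theta=[-\ell,\ell]$ and $\hat\theta\ge0$ on $i\R$. Suppose that $\hat\theta$ has $k<\infty$ zeros in $\{\re z>0\}$. Then
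\[
\hat\theta(z)=p(z)H(z)H(-z),
\]
where $p$ is an even real polynomial of degree $2k$ and $H$ is an even or odd entire function with the following property. If $\sigma$ is a finite signed measure on $[c-\ell/2,c+\ell/2]$ and
\begin{equation}\label{eq:int}
\int_\R\frac{|\hat\sigma(i\omega)|^2}{\hat\theta(i\omega)}\,\frac{\mathrm d\omega}{1+\omega^2}<\infty,
\end{equation}
then $\hat\sigma(z)=e^{cz}q(z)H(z)$ for a real polynomial $q$ of degree at most $k$.
\end{lem}

Let $\theta_\phi$ be the law of $V-V'$ minus the law of the difference of two independent uniform variables. Then $\hat\theta_\phi=S_\phi$, and $\theta_\phi((t,1])=(\phi^\perp(t)-\phi(t))/2$ for $t\in[0,1]$. Thus $k(\phi)$ is finite if and only if $\ch\theta_\phi=[-1,1]$ and $S_\phi$ has finitely many zeros in $\{\re z>0\}$.

For a real symmetric matrix $\Gamma=(\Gamma_{ij})_{0\le i,j\le k}$, put
\[
G_\Gamma(z):=\sum_{i,j}\Gamma_{ij}z^i(-z)^j,\qquad \cN_k:=\{\Gamma:G_\Gamma=0\}.
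\]
The polynomial $G_\Gamma$ is even, and diagonal matrices already produce all even real polynomials of degree at most $2k$. Hence
\begin{equation}\label{eq:count}
\dim\cN_k=\frac{(k+1)(k+2)}2-(k+1)=\frac{k(k+1)}2 .
\end{equation}
The next result contains Theorem~\ref{thm:main}(i).

\begin{proposition}\label{prop:upper}
Let $\phi\ne\phi^\perp$ be a dependence function with $k=k(\phi)<\infty$. Then, for every model $\mu$ with $\phi_\mu=\phi$, the measure $\mu-\lambda$ lies almost surely in a fixed space of dimension at most $k+1$. Moreover, $\dim\cF(\phi)\le k(k+1)/2$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:factor} to $\theta_\phi$ with $\ell=1$, and let $\phi_\mu=\phi$. By \eqref{eq:spectral} and Tonelli's theorem, the integral \eqref{eq:int} with $\sigma=\nu$ has expectation $\pi$. Hence, almost surely,
\[
\hat\nu(z)=e^{z/2}H(z)\sum_{j=0}^ka_jz^j ,
\]
which proves the first claim. The coefficients $a_j$ are bounded random variables, because they are fixed linear combinations of the values of $\hat\nu$ at $k+1$ real points where $H\ne0$. With $\Gamma_{ij}=\E[a_ia_j]$, the transform of $\psi(\mu)-\lambda\otimes\lambda$ is
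\[
e^{(z+w)/2}H(z)H(w)\sum_{i,j}\Gamma_{ij}z^iw^j .
\]
Taking $w=-z$ gives $G_\Gamma=p$. Since $H$ and $p$ depend only on $\phi$, the matrices of any two such models differ by an element of $\cN_k$. Now use \eqref{eq:count}.
\end{proof}

Applying the lemma to $L_\phi$ instead gives a common extension of the characterizations of independence and perfect dependence.

\begin{theorem}\label{thm:additive}
Let $(Y,\XX)$ have dependence function $\phi$. The following statements are equivalent:
\begin{itemize}
\item[(i)] All zeros of $L_\phi$ lie on $i\R$.
\item[(ii)] $V-\E[V\mid\XX]$ is independent of $\XX$.
\end{itemize}
In this case all models with dependence function $\phi$ have the same distribution. In particular, $\cF(\phi)$ has one element.
\end{theorem}

\begin{proof}
Assume (ii), and put $c=\E[V\mid\XX]$ and $N=V-c$. Then $(e^z-1)/z=\E e^{zc}\,\E e^{zN}$, so all zeros of $\E e^{zN}$ lie on $i\R$. Since $L_\phi(z)=\E e^{zN}\,\E e^{-zN}$, statement (i) follows.

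Assume (i). Let $\theta$ be the law of $V-V'$, with $\ch\theta=[-\ell,\ell]$, and let $\mu$ be any model with $\phi_\mu=\phi$. Almost surely $\mu\otimes\mu$ gives no mass to $\{|v-v'|>\ell\}$, so $\mu$ is carried by an interval of length $\ell$. By Tonelli's theorem, $\sigma=\mu$ satisfies \eqref{eq:int} almost surely. We apply Lemma~\ref{lem:factor} with $k=0$. As $\hat\theta(0)=1$, we have $H(0)\ne0$, so $H$ is even. Since $\hat\mu(0)=1$, we get
\[
\hat\mu(z)=e^{cz}H(z)/H(0),
\]
and differentiation at $0$ shows that $c$ is the mean of $\mu$. Thus $\mu$ is the translate by $c$ of a fixed law determined by $\phi$, which proves (ii). Taking expectations gives $\E e^{zc}=H(0)\hat\lambda(z)/H(z)$. Hence $\phi$ also determines the law of $c$, and with it the law of $\mu$.
\end{proof}

\subsection{The lower bound}

Let $L_0^\infty$ be the space of bounded real functions on $[0,1]$ with integral zero. We begin with the classical reflection of a zero.

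\begin{lem}\label{lem:flip}
Let $0\neq\sigma\in L_0^\infty$, and let $\hat\sigma(s)=0$ with $\re s\ne0$. Put
\[
B_s(z)=\frac{z+s}{z-s}\quad(s\in\R),\qquad
B_s(z)=\frac{(z+s)(z+\bar s)}{(z-s)(z-\bar s)}\quad(s\notin\R).
\]
There is $\tau\in L^\infty_0$ with $\hat\tau=B_s\hat\sigma$. The functions $\sigma$ and $\tau$ are linearly independent, and $\hat\tau(z)\hat\tau(-z)=\hat\sigma(z)\hat\sigma(-z)$. If $s$ is real, then $\tau=\sigma+2sg$, where $\hat g(z)=\hat\sigma(z)/(z-s)$ and
\begin{equation}\label{eq:g}
g(v)=-\int_0^ve^{s(w-v)}\sigma(w)\,\mathrm dw=\int_v^1e^{s(w-v)}\sigma(w)\,\mathrm dw .
\end{equation}
\end{lem}

\begin{proof}
The two expressions in \eqref{eq:g} agree because $\hat\sigma(s)=0$. For real or complex $s$, they define a bounded function with $g(0)=g(1)=0$ and $g'=-\sigma-sg$. Integration by parts gives $(z-s)\hat g=\hat\sigma$. Thus $\sigma+2sg$ has transform $\hat\sigma(z)(z+s)/(z-s)$.

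If $s\notin\R$, repeat this step at the zero $\bar s$. The resulting function is real, since its transform is real on $\R$. In both cases $\hat\tau(0)=0$. Finally, $B_s$ has a pole at $s$, so it is not constant, and $B_s(z)B_s(-z)=1$.
\end{proof}

The next lemma will be used to recognize infinite dimension.

\begin{lem}\label{lem:infinite}
Let $\sigma_1,\sigma_2,\ldots\in L^\infty_0$ be linearly independent. For each $n$, let $\tau_n\in L^\infty_0$ be linearly independent of $\sigma_n$. Then the kernels $\tau_n\otimes\tau_n-\sigma_n\otimes\sigma_n$ span an infinite-dimensional space.
\end{lem}

\begin{proof}
As an integral operator on $L^2[0,1]$, the $n$th kernel has range $\operatorname{span}\{\sigma_n,\tau_n\}$. If finitely many of the kernels spanned all the others, every $\sigma_n$ would lie in one finite-dimensional space.
\end{proof}

For the rest of this subsection, $\phi\ne\phi^\perp$ is the dependence function of a positive model. We collect the directions in which such models can vary. Let $\cW$ be the set of all signed measures $\E[a\mu]$, where
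\begin{itemize}
\item $\mu$ is any positive model with $\phi_\mu=\phi$, and
\item $a$ is a bounded random variable on the same probability space, with $\E a=0$, that vanishes outside $\{\mu\ge\varepsilon\lambda\}$ for some constant $\varepsilon>0$.
\end{itemize}
Since $|\E[a\mu]|\le\|a\|_\infty\lambda$, we have $\cW\subset L_0^\infty$. The set $\cW$ is a linear space: to represent $\E[a_1\mu_1]+\E[a_2\mu_2]$, mix $\mu_1$ and $\mu_2$ with equal weights and take $a=2a_i$ on the $i$th component.

The key step is that variation in directions from $\cW$ can be exchanged for any bounded variation with the same autocorrelation.

\begin{lem}\label{lem:exchange}
Let $\sigma_1,\dots,\sigma_n\in\cW$ and $\tau_1,\dots,\tau_n\in L_0^\infty$, and put
\[
\Delta=\sum_{i=1}^n(\tau_i\otimes\tau_i-\sigma_i\otimes\sigma_i).
\]
If $\hat\Delta(z,-z)=0$ for all $z$, then $\Delta\in\cD(\phi)$ and $\tau_1,\dots,\tau_n\in\cW$.
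\end{lem}

\begin{proof}
Write $\sigma_i=\E[a_i\mu_i]$. Choose $\varepsilon>0$ so small that each event $A_i=\{\mu_i\ge\varepsilon\lambda\}$ has positive probability and contains $\{a_i\ne0\}$. Let $b_i$ be the product of $\mathbf 1_{A_i}/\sqrt{\PP(A_i)}$ and an independent fair sign. For small $\delta>0$, let $c_i$ be the solution of $2c_i-c_i^2\,\E a_i^2=\delta$ that tends to zero with $\delta$. Define
\[
\mu_i'=\mu_i-c_ia_i\sigma_i+\sqrt\delta\,b_i\tau_i .
\]
The perturbation has total mass zero and expectation zero, and it vanishes outside $A_i$. For small $\delta$ its density is at most $\varepsilon/2$ in absolute value. Hence $\mu_i'$ is a positive model, and $\mu_i'\ge(\varepsilon/2)\lambda$ on $A_i$.

In the expansion of $\mu_i'\otimes\mu_i'$, all terms that are linear in $b_i$ have expectation zero, and $\E b_i^2=1$. Therefore
\begin{align*}
\psi(\mu_i')&=\psi(\mu_i)-(2c_i-c_i^2\,\E a_i^2)\,\sigma_i\otimes\sigma_i+\delta\,\tau_i\otimes\tau_i\\
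&=\psi(\mu_i)+\delta(\tau_i\otimes\tau_i-\sigma_i\otimes\sigma_i).
\end{align*}
Let $\mu$ and $\mu'$ be the equal-weight mixtures of the $\mu_i$ and of the $\mu_i'$. Then $\psi(\mu')-\psi(\mu)=\delta\Delta/n$. By \eqref{eq:spectral} we have $\phi_{\mu'}=\phi_\mu=\phi$, so $\Delta\in\cD(\phi)$.

Finally, let $a$ equal $nb_i/\sqrt\delta$ on the $i$th component of $\mu'$ and zero on the others. Then $\E[a\mu']=\tau_i$, so $\tau_i\in\cW$.
\end{proof}

Thus $\cW$ is closed under reflection of zeros. This forces it to be either infinite-dimensional or of a very special form.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Suppose first that $\dim\cW=\infty$. Choose linearly independent $\sigma_1,\sigma_2,\ldots\in\cW$ with $\hat\sigma_n(1)=0$, and let $\tau_n$ be given by Lemma~\ref{lem:flip} with $s=1$. Lemmas~\ref{lem:exchange} and~\ref{lem:infinite} yield $\dim\cF(\phi)=\infty$. By Proposition~\ref{prop:upper}, also $k=\infty$. From now on let $\dim\cW<\infty$.

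\emph{Step 1: a positive model $\mu$ with $\phi_\mu=\phi$ satisfies $\nu\in\cW$ almost surely.}
Let $f\in C[0,1]$ annihilate $\cW$, and put $Z=\int f\,\mathrm d\mu$. For an event $A=\{\mu\ge\varepsilon\lambda\}$ of positive probability, the variable $a=\mathbf 1_A(Z-\E[Z\mid A])$ is admissible in the definition of $\cW$. Hence $0=\E[aZ]=\E a^2$, so $Z$ is almost surely constant on $A$. Letting $\varepsilon\downarrow0$ along a sequence shows that $Z$ is almost surely constant. This means that $\int f\,\mathrm d\nu=0$ almost surely. Apply this to a countable dense set of such $f$. Since a finite-dimensional space of measures is weak$^*$ closed, the claim follows. In particular, $\dim\cW=r+1$ for some $r\ge0$, because $\phi\ne\phi^\perp$.

\emph{Step 2: the structure of $\cW$.}
There is a nonzero $\sigma\in\cW$ whose transform vanishes to order at least $r$ at $1$. By Lemmas~\ref{lem:flip} and~\ref{lem:exchange}, if the transform of an element of $\cW$ vanishes at $1$, then its quotient by $z-1$ is again the transform of an element of $\cW$. Dividing $r$ times, we find a nonzero $\sigma_0\in\cW$ such that all the functions $(z-1)^j\hat\sigma_0(z)$, $0\le j\le r$, are transforms of elements of $\cW$. They are linearly independent. Consequently $\cW$ has a basis $\sigma_0,\dots,\sigma_r$ with
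\begin{equation}\label{eq:basis}
\hat\sigma_j(z)=z^j\hat\sigma_0(z),\qquad 0\le j\le r .
\end{equation}

\emph{Step 3: $k\le r$.}
Suppose that $\hat\sigma_0$ had a zero $s\notin i\R$. Then Lemmas~\ref{lem:flip} and~\ref{lem:exchange} would give an element of $\cW$ with transform $B_s\hat\sigma_0$. This contradicts \eqref{eq:basis}, since $B_s$ is not a polynomial.

Suppose next that $\ch\sigma_0\ne[0,1]$. Then a translate of $\sigma_0$ by some $h\ne0$ would lie in $L_0^\infty$, and hence in $\cW$ by Lemma~\ref{lem:exchange}. Its transform $e^{hz}\hat\sigma_0(z)$ again contradicts \eqref{eq:basis}.

By Step~1 and \eqref{eq:spectral},
\[
S_\phi(z)=p(z)\hat\sigma_0(z)\hat\sigma_0(-z)
\]
for a nonzero even polynomial $p$ of degree at most $2r$. Therefore $S_\phi$ has at most $r$ zeros in $\{\re z>0\}$, and $\ch\theta_\phi=[-1,1]$ by \eqref{eq:titch}. Thus $k\le r$.

\emph{Step 4: the dimension.}
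For $\Gamma\in\cN_r$, put $\Delta_\Gamma=\sum_{i,j}\Gamma_{ij}\,\sigma_i\otimes\sigma_j$. Then
\[
\hat\Delta_\Gamma(z,-z)=G_\Gamma(z)\hat\sigma_0(z)\hat\sigma_0(-z)=0 .
\]
Diagonalizing $\Gamma$, and adding zero terms if necessary, puts $\Delta_\Gamma$ in the form required by Lemma~\ref{lem:exchange}. Hence $\Gamma\mapsto\Delta_\Gamma$ is an injective linear map from $\cN_r$ into $\cD(\phi)$. Together with \eqref{eq:count} and Proposition~\ref{prop:upper}, this gives
\[
\frac{k(k+1)}2\le\frac{r(r+1)}2\le\dim\cF(\phi)\le\frac{k(k+1)}2 .
\]
So equality holds throughout, and $r=k$.
\end{proof}

The case of dimension zero describes all positive models whose Markov product is identified.

\begin{cor}\label{cor:ident}
Let $\mu$ be a positive model with $\phi=\phi_\mu\ne\phi^\perp$. The following statements are equivalent:
\begin{itemize}
\item[(i)] $\cF(\phi)=\{\psi(\mu)\}$.
\item[(ii)] $k(\phi)=0$.
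\item[(iii)] $\mu=(1+a\sigma)\lambda$ for a real random variable $a$ and a fixed $\sigma\in L_0^\infty$ such that $\ch\sigma=[0,1]$ and all zeros of $\hat\sigma$ lie on $i\R$.
\end{itemize}
If $\mu$ does not lie almost surely in a finite-dimensional space of measures, then $\dim\cF(\phi)=\infty$.
\end{cor}

\begin{proof}
Statements (i) and (ii) are equivalent by Theorem~\ref{thm:main}. If (ii) holds, the preceding proof applies with $r=0$, and Steps~1--3 give (iii). If (iii) holds, then $S_\phi(z)=\E a^2\,\hat\sigma(z)\hat\sigma(-z)$, and (ii) follows with \eqref{eq:titch}. In the last statement, $k(\phi)=\infty$ by Proposition~\ref{prop:upper}, so Theorem~\ref{thm:main}(ii) applies.
\end{proof}

\subsection{Examples}

In the bivariate copulas below, the first coordinate is the predictor.

\begin{example}[FGM copula and every finite index]
Let $k\ge0$ and $b(v)=v^{k+1}(1-v)^{k+1}$ on $[0,1]$. By Poisson's integral, $\hat b(i\omega)$ is a constant multiple of $e^{i\omega/2}\omega^{-k-3/2}J_{k+3/2}(\omega/2)$, and this Bessel function has only real zeros \cite[Sections 3.3 and 15.25]{watson}. Put $\sigma=(1-\frac{\mathrm d}{\mathrm dv})^kb'$. Integration by parts gives
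\[
\hat\sigma(z)=-z(1+z)^k\hat b(z).
\]
If $a$ is nondegenerate and centered with $\|a\|_\infty$ small, then $(1+a\sigma)\lambda$ is a positive model of index $k$. Hence every dimension $k(k+1)/2$ occurs.

For $k=0$ we have $\sigma(v)=1-2v$. Taking $a=\vartheta(1-2U)$, with $U$ uniform and $0<|\vartheta|\le1$, gives the FGM copula $uv+\vartheta uv(1-u)(1-v)$. Since $\E a^2=\vartheta^2/3$ and $\int_0^{1-t}\sigma(v)\sigma(v+t)\,\mathrm dv=(1-3t+2t^3)/3$, its dependence function is
\[
\phi(t)=2t-t^2+\frac{\vartheta^2}9\,t(1-t)^2(2+t).
\]
By Theorem~\ref{thm:main}(i), every vector $(Y,\XX)$ with this dependence function has the FGM copula with parameter $\vartheta^2/3$ as its Markov product.
\end{example}

\begin{example}[Fr\'echet copula]
Let $\alpha,\beta\ge0$ with $0<\alpha+\beta<1$. The Fr\'echet copula has the positive model
\[
\mu=\alpha\delta_U+\beta\delta_{1-U}+(1-\alpha-\beta)\lambda .
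\]
The measures in a finite-dimensional space have only countably many possible locations of atoms. Corollary~\ref{cor:ident} therefore gives $\dim\cF(\phi)=\infty$.
\end{example}

The remaining examples fall outside Theorem~\ref{thm:main}(ii).

\begin{example}[Gaussian copula]
Consider the bivariate Gaussian copula with $0<|\rho|<1$, and let $X$ be standard normal. We show that $\dim\cF(\phi)=\infty$. With $y=\Phi^{-1}(v)$ and $\gamma=\sqrt{1-\rho^2}$, the conditional distribution function and density of $V$ are
\[
F_x(v)=\Phi\Bigl(\frac{y-\rho x}\gamma\Bigr),\qquad
f_x(v)=\frac1\gamma\exp\Bigl(\frac{y^2}2-\frac{(y-\rho x)^2}{2\gamma^2}\Bigr).
\]
Put $m(v)=\min\{\sup_{|x|\le1}F_x(v),\,\sup_{|x|\le1}(1-F_x(v))\}$. As $|y|\to\infty$, uniformly in $|x|\le1$,
\[
\log m(v)\le-\frac{y^2}{2\gamma^2}+O(|y|),\qquad
\log f_x(v)=\frac{y^2}2-\frac{y^2}{2\gamma^2}+O(|y|).
\]
Hence there is a constant $K$ with $m\le Kf_x$ on $(0,1)$ for all $|x|\le1$.

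Choose two-dimensional spaces $E_1,E_2,\dots$ of bounded centered functions of $X$ that vanish for $|X|>1$, such that their sum is direct. Fix $n$. For each $s\in(0,1]$ there is $a\in E_n$ with $\E a^2=1$ such that $\sigma=\E[a\mu]$ satisfies $\hat\sigma(s)=0$. By equivalence of norms on $E_n$, we have $\|a\|_\infty\le K_n$ with $K_n$ independent of $s$. The map $a\mapsto\sigma$ is injective, because on the normal scale $\sigma$ is a dilation of $a\,\mathrm d\PP^X$ convolved with a normal law. In particular, $\sigma\neq0$.

Let $\tau=\sigma+2sg$ be as in Lemma~\ref{lem:flip}. By \eqref{eq:g}, we have $|g|\le eK_nm\le eK_nKf_x$ for $|x|\le1$. Thus, for small $s$,
\[
\mu'=\mu+2sa\,g=\mu+a(\tau-\sigma)
\]
is nonnegative and hence a model. Expanding the product gives
\[
\psi(\mu')=\psi(\mu)+\tau\otimes\tau-\sigma\otimes\sigma ,
\]
so $\phi_{\mu'}=\phi$ by \eqref{eq:spectral}. The functions $\sigma$ obtained for $n=1,2,\dots$ are linearly independent, and Lemma~\ref{lem:infinite} proves the claim.
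\end{example}

\begin{example}[Marshall--Olkin copula]
Consider $C(u,v)=\min\{v,uv^{1-\beta}\}$ with $0<\beta<1$. Here $\mu$ consists of an atom at $U^{1/\beta}$ and the density $(1-\beta)v^{-\beta}$ to the right of it. Let $A=\{U^{1/\beta}\le1/3\}$ and $\bar\mu=\E[\mu\mid A]$, so that $\bar\mu\le\lambda/\PP(A)$. On $A$, the measure $\zeta=\mu-\bar\mu$ has total mass zero and is carried by $[0,1/3]$.

Let $\zeta_0$ be independent of $U$ and distributed as $\zeta$ given $A$. Let $\zeta_h$ be its translate by $h\in[1/2,2/3]$. Put $\mu'=\mu$ outside $A$, and on $A$ put
\[
\mu'=\bar\mu+\sqrt{1-\delta}\,\zeta+\sqrt\delta\,\zeta_h .
\]
The first two terms form a convex combination of $\bar\mu$ and $\mu$, with density at least $1-\beta$ on $(1/3,1]$. The last term is carried by $[1/2,1]$ and is at least $-\sqrt\delta\,\lambda/\PP(A)$. So $\mu'$ is a model for small $\delta>0$. The transform of $\psi(\mu')-\psi(\mu)$ is
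\[
\delta\,\PP(A)\,\bigl(e^{h(z+w)}-1\bigr)\,\E[\hat\zeta_0(z)\hat\zeta_0(w)].
\]
It vanishes for $w=-z$, so $\phi_{\mu'}=\phi$. The last factor is not identically zero, since $\zeta_0$ is not almost surely zero. These transforms are therefore linearly independent as $h$ varies, and $\dim\cF(\phi)=\infty$.
\end{example}

\begin{example}[Jump copula and digit models]\label{ex:digits}
Let $I\subset\{1,2,\dots\}$, and let the predictor reveal exactly those binary digits of $V$ whose positions lie in $I$. The digits are independent, so Theorem~\ref{thm:additive} applies and $\phi$ determines the distribution of the model.

The empty set gives independence, and the full set gives perfect dependence. The set $I=\{m+1,m+2,\dots\}$ gives the model of the Jump copula $C_m$ in \cite[Example 2.10]{limbach}. If $I$ consists of the even numbers, the conditional laws are singular and have no atoms. In general, the models in Theorem~\ref{thm:additive} correspond to the convolution factorizations of the uniform law, which were described by Lewis \cite{lewis}.
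\end{example}

\begin{remark}
Positivity cannot be omitted from Theorem~\ref{thm:main}(ii). Under perfect dependence $\dim\cF(\phi)=0$, whereas $k(\phi)=\infty$ by the first claim of Proposition~\ref{prop:upper}.
\end{remark}

\section{The shape of the conditional distributions}

In this section no positivity is assumed. For a probability measure $\eta$ on $[0,1]$ and a nondegenerate interval $J\subset[0,1]$, let $\eta^J$ be the image of $\eta$ under the increasing affine map of $[0,1]$ onto $J$. This operation changes only location and scale. It preserves, for example, the sizes of all atoms and the mass of the singular part.

We first construct random intervals that cover $[0,1]$ evenly and have a prescribed length distribution. Let $B$ have density $2b$ on $(0,1)$.

\begin{lem}\label{lem:interval}
Let $T$ take values in $(0,1]$ and be independent of $B$. Then there is a random interval $J\subset[0,1]$ such that $\E\lambda^J=\lambda$ and the length $|J|$ has the law of $TB$.
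\end{lem}

\begin{proof}
The construction below is measurable in $t$, so we may condition on $T=t$. We use the alternating Sylvester expansion of $t$. Put $c_0=t$ and, as long as $c_j>0$,
\[
n_j=\lfloor1/c_j\rfloor,\qquad c_{j+1}=1/n_j-c_j .
\]
Then $0\le c_{j+1}<1/(n_j(n_j+1))\le1/(n_j+1)<c_j$. Hence $(c_j)$ either reaches zero or decreases to zero. The intervals $(c_{j+1},c_j)$ thus cover $(0,t)$ up to a countable set, and the map $x\mapsto1/n_j-x$ sends the $j$th of them onto itself.

Draw $\Lambda=tB$ and find the $j$ with $\Lambda\in(c_{j+1},c_j)$. Divide $[0,1]$ into $n_j$ equal blocks, and cut each block into two intervals of lengths $\Lambda$ and $1/n_j-\Lambda$. Select $J$ among these $2n_j$ intervals with probability equal to its length. Then $\E[\lambda^J\mid\Lambda]=\lambda$. At $x\in(c_{j+1},c_j)$, the density of $|J|$ is
\[
n_jx\Bigl(\frac{2x}{t^2}+\frac{2(1/n_j-x)}{t^2}\Bigr)=\frac{2x}{t^2},
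\]
which is the density of $tB$.
\end{proof}

Each model can now be rescaled by the distances that occur in the other models.

\begin{theorem}\label{thm:shape}
Let $\mu_1,\dots,\mu_n$ be models. The following statements are equivalent:
\begin{itemize}
\item[(i)] $\phi_{\mu_1}(0)=\dots=\phi_{\mu_n}(0)$.
\item[(ii)] There are random nondegenerate intervals $J_i\subset[0,1]$, with $J_i$ independent of $\mu_i$, such that $\mu_1^{J_1},\dots,\mu_n^{J_n}$ are models with the same dependence function.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:atoms}, rescaling preserves $\phi(0)$, so (ii) implies (i).

Assume (i), with common value $p$. If $p=1$, take $J_i=[0,1]$. Otherwise let $Z_1,\dots,Z_n,B$ be independent, where $Z_i$ has the law of $|V-V'|$ under $\mu_i$, conditioned to be positive. Let $J_i$ be independent of $\mu_i$ and given by Lemma~\ref{lem:interval} with $T=\prod_{j\ne i}Z_j$. Then $\E\mu_i^{J_i}=\E\lambda^{J_i}=\lambda$, so $\mu_i^{J_i}$ is a model.

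Rescaling multiplies $|V-V'|$ by the independent factor $|J_i|$. Under $\mu_i^{J_i}$, this distance is therefore zero with probability $p$, and otherwise it has the law of $BZ_1\cdots Z_n$. This does not depend on $i$.
\end{proof}

For example, apply the theorem to independence and to the singular atomless model of Example~\ref{ex:digits}. The result is an absolutely continuous copula and a singular copula with identical functions $\phi$ and $\kappa$. More generally, identity \eqref{eq:atoms} turns out to be the only one of its kind.

\begin{cor}\label{cor:only}
Let $\Theta$ be a bounded measurable function on the probability measures on $[0,1]$, with $\Theta(\eta^J)=\Theta(\eta)$ for all $\eta$ and $J$. The following statements are equivalent:
\begin{itemize}
\item[(i)] Any two models with the same dependence function have the same value of $\E\Theta(\mu)$.
\item[(ii)] There are constants $\alpha,\beta$ such that $\Theta(\eta)=\alpha+\beta\sum_v\eta(\{v\})^2$ for all $\eta$.
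\end{itemize}
\end{cor}

\begin{proof}
By \eqref{eq:atoms}, (ii) implies (i). Assume (i). Theorem~\ref{thm:shape} shows that $\E\Theta(\mu)$ depends only on $\phi_\mu(0)$. By invariance, $\Theta$ is constant on point masses. Mixing independence and perfect dependence therefore gives
\[
\E\Theta(\mu)=\alpha+\beta\phi_\mu(0)\quad\text{for all models }\mu,
\]
where $\alpha=\Theta(\lambda)$ and $\alpha+\beta=\Theta(\delta_0)$.

Now fix $\eta$, and let $J=[c,c+1/2]$ with $c$ uniform on $[0,1/2]$. Then $\E\eta^J\le2\lambda$, so $2\lambda-\E\eta^J$ is a probability measure. Let $\mu=\eta^J$ with probability $1/2$. Otherwise let $\mu$ be a point mass whose location is drawn from $2\lambda-\E\eta^J$. This is a model, and for it the preceding identity reads
\[
\tfrac12\bigl(\Theta(\eta)+\alpha+\beta\bigr)=\alpha+\tfrac\beta2\Bigl(1+\sum_v\eta(\{v\})^2\Bigr).
\]
This is (ii).
\end{proof}

Finally, we quantify what $\phi$ says about functional components. Put
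\[
\fun(\mu):=\E\max_v\mu(\{v\}).
\]
This equals $\sup_f\PP(Y=f(\XX))$ over measurable $f$, because the best choice of $f(\XX)$ is a largest conditional atom.

\begin{cor}\label{cor:eighth}
Every model satisfies $\phi_\mu(0)\le\fun(\mu)\le\sqrt{\phi_\mu(0)}$. For each $p\in[0,1]$ there is a dependence function $\phi$ with $\phi(0)=p$ and
\[
\{\fun(\mu):\phi_\mu=\phi\}=[p,\sqrt p\,].
\]
Consequently,
\[
\inf_{R}\,\sup_\mu\,\bigl|R(\phi_\mu)-\fun(\mu)\bigr|=\frac18 ,
\]
where $\mu$ ranges over all models and $R$ over all real-valued maps on dependence functions. The infimum is attained by $R(\phi)=(\phi(0)+\sqrt{\phi(0)})/2$.
\end{cor}

\begin{proof}
If the largest atom of $\eta$ has mass $m$, then $m^2\le\sum_v\eta(\{v\})^2\le m$. The two bounds follow from \eqref{eq:atoms} and Jensen's inequality.

Let $U$ be uniform. Let $\mu_1$ equal $\delta_U$ with probability $p$ and $\lambda$ otherwise, and let $\mu_2=\sqrt p\,\delta_U+(1-\sqrt p)\lambda$. Both models have $\phi(0)=p$, while $\fun(\mu_1)=p$ and $\fun(\mu_2)=\sqrt p$. Rescaling preserves $\fun$. Theorem~\ref{thm:shape} therefore gives two models with these values and a common dependence function, and their mixtures give all values in between.

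Every $R$ thus has worst-case error at least $\max_p(\sqrt p-p)/2=1/8$. By the two bounds, the stated midpoint rule has error at most $1/8$.
\end{proof}

\section*{Conclusion}

For positive models other than independence, the dimension of the set of Markov products compatible with $\phi$ can be read off from $\phi$ itself, and it equals $k(k+1)/2$. Within this class, the characterization of independence extends, at the level of Markov products, exactly to the rank-one models of Corollary~\ref{cor:ident}. Outside this class, we proved identification for models with independent additive noise on the scale of $V$, and its failure for the Gaussian and Marshall--Olkin copulas considered above. A classification of all non-positive models remains open.

Over the class of all models, $\phi(0)$ is, up to constants, the only average of a bounded location- and scale-invariant feature of the conditional laws that $\phi$ determines. These limitations hold at the population level, so they apply to every procedure based only on $\phi$ or $\kappa$, however accurately these functions are known.

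\appendix
\section{Proof of Lemma~\ref{lem:factor}}

Besides \eqref{eq:titch}, we use three standard facts about entire functions; see \cite{levin}.
\begin{itemize}
\item[(a)] (Hadamard) A nonzero even entire function of exponential type has the form $Cz^{2m}\prod_j(1-z^2/z_j^2)$ with $\sum_j|z_j|^{-2}<\infty$.
\item[(b)] (Lindel\"of) If a quotient of two entire functions of exponential type is entire, then it has exponential type.
\item[(c)] (Paley--Wiener) If $f$ is entire of exponential type and $\int|f(i\omega)|^2(1+\omega^2)^{-N}\,\mathrm d\omega<\infty$ for some integer $N\ge0$, then $f$ is the transform of a compactly supported distribution. This follows from the usual $L^2$ statement after subtracting a Taylor polynomial from $f$ and dividing by $z^N$.
\end{itemize}

\begin{proof}
The function $\hat\theta$ is even and of exponential type. Its zeros on $i\R$ have even order, because it is nonnegative there. In the factorization (a), take each of these zeros with half its multiplicity and put
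\[
H(z)=z^m\prod_j\Bigl(1+\frac{z^2}{\omega_j^2}\Bigr).
\]
Then $H$ is real on $\R$, has all its zeros on $i\R$, and satisfies $H(-z)=(-1)^mH(z)$. The remaining factors form an even real polynomial $p$ of degree $2k$ without zeros on $i\R$, and $\hat\theta(z)=p(z)H(z)H(-z)$. In particular,
\[
\hat\theta(i\omega)=p(i\omega)|H(i\omega)|^2,
\]
and $p(i\omega)$ lies between two positive multiples of $(1+\omega^2)^k$.

Since $H^2=\pm\hat\theta/p$, the function $H$ has exponential type and is bounded on $i\R$. By (c), $H=\hat D$ for a compactly supported distribution $D$. Its support is symmetric because $H$ is even or odd. Now \eqref{eq:titch} gives $\ch D+\ch D=\ch\theta$, so $\ch D=[-\ell/2,\ell/2]$.

Let $\sigma$ satisfy the assumptions of the lemma. We may suppose that $\sigma\neq0$. Put $f=\hat\sigma/H$. Condition \eqref{eq:int} becomes
\begin{equation}\label{eq:f}
\int_\R\frac{|f(i\omega)|^2}{(1+\omega^2)^{k+1}}\,\mathrm d\omega<\infty .
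\end{equation}
Poles of $f$ can only lie on $i\R$, and \eqref{eq:f} excludes them. So $f$ is entire, and by (b) and (c) it equals $\hat T$ for a compactly supported distribution $T$. Then $\sigma=T*D$, and \eqref{eq:titch} gives
\[
\ch T+[-\ell/2,\ell/2]=\ch\sigma\subset[c-\ell/2,c+\ell/2].
\]
Hence $T$ is supported at the single point $c$, which means that $f(z)=e^{cz}q(z)$ for a polynomial $q$. This polynomial is real because $f$ is real on $\R$, and \eqref{eq:f} forces $\deg q\le k$.
\end{proof}

\end{document}
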